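# Graph Clustering With Almost All Data Missing: The Exact Phase Diagram of the Simple Convex Program

Claude

*Autonomous unpublished manuscript*

## Abstract

Vinayak, Oymak and Hassibi gave explicit conditions under which a nuclear norm plus $\ell_1$ program succeeds or fails in clustering a partially observed Stochastic Block Model. Their observation probability $r$ is constant, and their two thresholds for the regularization parameter differ by a factor of more than two. We find matching conditions when $r\to0$, at every rate down to the connectivity scale $r=c\log n/n$, for clusters of unequal sizes and densities. There are exactly three obstructions to recovery. One is the spectral edge of a variance profile given by the odds of an erroneous observation. Another is a large deviation of a single degree. The third occurs only at the connectivity scale: it is localized around rare nodes and is described by a semidefinite program on a tree of words. For constant $r$ we improve both earlier thresholds.

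## 1 Introduction

When a graph is built from pairwise comparisons, as in crowdsourcing, each observation has a cost and only a small fraction of the pairs can be examined. Two questions then arise about a clustering method. How many observations does it need, and how must it be tuned? We answer both, with exact constants, for the convex program analyzed in [1].

### 1.1 Clustering by Low-Rank Matrix Recovery

The program splits the observed adjacency matrix $A^{obs}$ into a low-rank part $L$, which represents the clusters, and a sparse part $S$, which represents the errors.

**Simple Convex Program:**
$$\min_{L,S}\ \|L\|_\star+\lambda\|S\|_1\quad\text{subject to}\quad 0\le L_{uv}\le1,\qquad L^{obs}+S^{obs}=A^{obs}.\tag{1.1}$$

Let the clusters have sizes $n_i$ and edge densities $p_i>1/2$, and let $q<1/2$ be the density elsewhere. Put $D_{\min}=\min_i n_ir(2p_i-1)$ and
$$\Lambda_{\rm fail}^{-1}=\sqrt{rq\Big(n-\sum_i n_i^2/n\Big)},$$
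$$\Lambda_{\rm succ}^{-1}=2\sqrt{nr\big(1-r+4rq(1-q)\big)}+\max_i2\sqrt{n_ir\big(2-2r+4r[q(1-q)+p_i(1-p_i)]\big)}.$$
Up to factors $1\pm\epsilon$, Theorem 1 of [1] states that the program fails for $\lambda>\Lambda_{\rm fail}$, and that for $\lambda<\Lambda_{\rm succ}$ it succeeds exactly when $D_{\min}>1/\lambda$. The interval between the two thresholds is left open. The constants in the probability bounds depend on $r$, so the theorem does not cover $r\to0$.

### 1.2 Our Contributions

- For $r\to0$ we replace $\Lambda_{\rm succ}$ and $\Lambda_{\rm fail}$ by a single threshold $\Lambda_\star$. For clusters of size $o(n)$ and $nr\gg\log n$, it is given by $\Lambda_\star^{-1}=2\sqrt{nrq/(1-q)}$.
- We replace the condition on $D_{\min}$ by one that remains sharp when a node has only logarithmically many observations in each cluster.
- We determine $\Lambda_\star$ at the connectivity scale $nr\sim c\log n$, where it can be strictly smaller than the spectral prediction. Here our dual certificate uses the unobserved pairs near atypical nodes to lower its norm.
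- For every constant $r$ we strictly improve both thresholds of [1]. A gap remains in that case, and its relative size tends to zero with $r$.

### 1.3 Related Work

Programs of this kind were analyzed in [2, 3]. The fully observed version of the theorem of [1] is in [4]. The guarantees of [3, 5, 6] allow sparse data, but do not identify exact constants.

Exact thresholds are known for other relaxations. Hajek, Wu and Xu [7] obtain them for a fixed number of clusters, including a censored model. The result closest in spirit to ours is that of Guo, Fang and Lu [8]. They treat the semidefinite relaxation for logarithmically many clusters of equal, known size, at degree of order $\log^2n$, and find a spectral condition and a local one. Our program has no size information, and we allow every degree from order $\log n$ to $o(n)$. For dense random graphs, Potechin and Xu [9] use the free entries of a certificate to obtain the sharp constant of the Lovász number.

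Several of our tools are borrowed. Correcting a candidate certificate by projection comes from [1]. Formula (2.1) has the form of Lehner's formula for a spectral edge [10]. Lemma 4.5 adapts the nonbacktracking method of Benaych-Georges, Bordenave and Knowles [11] to unequal row variances. Eigenvalues localized at atypical nodes of sparse random graphs were analyzed in [12, 13], and we prune neighborhoods as in [12]. Tree test vectors, polynomial test matrices and the count (4.3) also appear in [8], and expansions in path matrices appear in [9]. The gluing in Section 4.5 is a form of IMS localization [14].

## 2 Partially Observed Unweighted Graph

### 2.1 Model

**Definition 2.1** (Partially Observed Stochastic Block Model). There are $n$ nodes and $K\ge1$ disjoint clusters $\mathcal C_i$ of sizes $n_i$. Any remaining nodes are outliers. A pair of distinct nodes is an edge with probability $p_i$ if both lie in $\mathcal C_i$, and with probability $q$ otherwise. It is observed with probability $r$. All these choices are independent, and the diagonal is unobserved.

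Let $L^0$ be the indicator matrix of $\mathcal R=\bigcup_i\mathcal C_i\times\mathcal C_i$. The program *succeeds* if $L^0$ is the unique optimal $L$, and *fails* if $L^0$ is not optimal. An observation is *right* if it agrees with $L^0$, and *wrong* otherwise.

**Definition 2.2** (Asymptotic Regime). As $n\to\infty$, the parameter $q\in(0,\frac12)$ is fixed and the $p_i\in(\frac12,1]$ stay bounded away from $\frac12$. The degree $d=nr$ satisfies $d/\log n\to c\in(0,\infty]$.

For a fixed $k\ge0$, the first $k$ clusters are *large*: $n_a/n\to\alpha_a\in(0,1)$ and $p_a$ is fixed. The others, of which there may be any number, are *small*: $\max_{i>k}n_i=o(n)$.

A node has *type* $a$ if it lies in the large cluster $\mathcal C_a$, and type $0$ otherwise. We assume that either $\alpha_0=1-\sum_{a\ge1}\alpha_a$ is positive, or type $0$ is empty and is omitted.

For types $a,b$, define a sign, an error probability and the error odds by
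$$(s_{ab},e_{ab})=\begin{cases}(-1,\,1-p_a)&a=b\ge1,\\(+1,\,q)&\text{otherwise,}\end{cases}\qquad \omega_{ab}=\frac{e_{ab}}{1-e_{ab}}.$$
We write "w.h.p." for "with probability tending to one".

### 2.2 Results

The theorem involves three quantities. Let $h(x,\mu)=x\log(x/\mu)-x+\mu$ be the Poisson rate function, with $h(0,\mu)=\mu$, and $h(x,0)=\infty$ for $x>0$.

**The bulk constant** is
$$\kappa=\min_{y>0}\max_a\Big\{\frac1{y_a}+\sum_b\alpha_b\omega_{ab}y_b\Big\}.\tag{2.1}$$
Every column of $\omega$ has a positive entry, so the minimum is positive and is attained at some $y^*$.

**The degree exponent.** For $x\ge0$, let
$$I_p(x)=\min\{h(x_1,p)+h(x_2,1-p):x_1,x_2\ge0,\ x_1-x_2\le x\}.$$
This vanishes for $x\ge2p-1$. For smaller $x$ it is positive and equals $1-z+x\log\frac{x+z}{2p}$, where $z=\sqrt{x^2+4p(1-p)}$. Define
$$J(t)=\min_{i\le K}\ n_ir\,\min\Big\{I_{p_i}\Big(\frac t{n_ir}\Big),\ I_{1-q}(0)\Big\}.$$

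**The tree constant** is needed only when $c<\infty$. A *letter* $\ell=(b,\sigma)$ records an observation towards type $b$, with $\sigma=+1$ if it is wrong and $\sigma=-1$ if it is right. A *profile* is a nonnegative function on letters. The mean profile of type $a$ is
$$\mu_a(b,+)=\alpha_be_{ab},\qquad \mu_a(b,-)=\alpha_b(1-e_{ab}).$$
Put $h_a(\nu)=\sum_\ell h(\nu(\ell),\mu_a(\ell))$, and let $\mathcal P_a$ be the compact set $\{\nu:c\,h_a(\nu)\le1\}$.

Fix $a$ and $\nu$. A word has the type of its last letter, and the empty word has type $a$. Define masses by $M(\emptyset)=1$, $M(\ell)=\nu(\ell)$, and $M(w\ell)=M(w)\mu_b(\ell)$ for nonempty $w$ of type $b$. Write $s_{ww'}$ for the sign attached to the types of $w$ and $w'$.

Let $\vartheta_R(a,\nu)$ be the least spectral norm of a symmetric matrix $H$, indexed by the words of positive mass and length at most $R$, that satisfies the following constraints.

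- **(T1)** If $w'=w(b,\sigma)$, then $s_{ww'}H_{ww'}\ge\sigma\sqrt{M(w')/M(w)}$. If neither word extends the other by one letter, then $s_{ww'}H_{ww'}\ge0$.
- **(T2)** For every $w$ and every $b\ge1$,
$$\sum_{w'\text{ of type }b,\ |w'|=|w|+1}s_{ww'}H_{ww'}\sqrt{M(w')}\le0,$$
and $H_{ww'}=0$ for all $w'$ of type $b$ with $|w'|\ge|w|+2$.

The value is $\infty$ if there is no such matrix. Finally, set
$$\kappa_\infty=\kappa,\qquad \kappa_c=\max\Big\{\kappa,\ \sup_{R\ge1,\ a,\ \nu\in\mathcal P_a}\vartheta_R(a,\nu)\Big\},\qquad \Lambda_\star^{-1}=\kappa_c\sqrt{nr}.$$

**Theorem 1** (Simple Program). *Consider the model of Definitions 2.1 and 2.2. Fix $\epsilon\in(0,1)$, and let $\lambda>0$ depend on $n$.*

1. *Suppose $r\to0$. If $\lambda\ge(1+\epsilon)\Lambda_\star$, or if $J\big(\frac{1-\epsilon}\lambda\big)\le(1-\epsilon)\log n$, then Program 1.1 fails w.h.p.*
2. *If $\lambda\le(1-\epsilon)\Lambda_\star$ and $J\big(\frac{1+\epsilon}\lambda\big)\ge(1+\epsilon)\log n$, then Program 1.1 succeeds w.h.p. This part does not require $r\to0$.*

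The tree constant has simple bounds. Put $\chi_0(\nu)=\nu(0,+)$ and, for $b\ge1$, $\chi_b(\nu)=\nu(b,+)+\nu(b,+)^2/\nu(b,-)$, where $0/0=0$.

**Proposition 2.** *If $\nu(b,+)>\nu(b,-)$ for some $b\ge1$, then $\vartheta_R(a,\nu)=\infty$. Otherwise*
$$\Big(\sum_b\chi_b(\nu)\Big)^{1/2}\le\vartheta_R(a,\nu)\le\max\Big\{\kappa,\ \sum_b\chi_b(\nu)y_b^*\Big\}.$$
*In particular, $\kappa_c=\kappa$ for all sufficiently large finite $c$.*

**Discussion:**

1. If $r\min_in_i\gg\log n$, the conditions on $J$ reduce, after a change of $\epsilon$, to the conditions on $D_{\min}$ in [1].

2. **Constant $r$.** A constant vector $y$ in (2.1) gives $\kappa\le2\sqrt{q/(1-q)}+2\max_{a\ge1}\sqrt{\alpha_a\omega_{aa}}$. For $0<x<\frac12$ we have
$$\frac x{1-x}<4x(1-x)\le1-r+4rx(1-x).$$
Hence $\Lambda_\star$ exceeds $\Lambda_{\rm succ}$ by a constant factor. Lemma 4.1 improves $\Lambda_{\rm fail}$ for every $r$, because $\sum_{a,b}\alpha_a\alpha_b\omega_{ab}>q(1-\sum_{a\ge1}\alpha_a^2)$. It also shows that $\Lambda_\star$ is sharp to any given accuracy once $r$ is a small enough constant. We do not claim the exponential probability bounds of [1].

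## 3 Examples

**Small clusters.** Let $k=0$, $p_i=p$ and $\sqrt n\ll n_{\min}\ll n/\log n$, where $n_{\min}=\min_i n_i$. Then $\kappa=2\sqrt{q/(1-q)}$, and the optimally tuned program has a sharp threshold at
$$r=\frac{q}{1-q}\cdot\frac{4n}{(2p-1)^2\,n_{\min}^2}.$$
Condition (2.2) of [1], read in this range, asks for $(1-q)/q$ times as many observations. The factor is $9$ at the value $q=0.1$ used in their simulations.

**Logarithmically many clusters.** Let $K\sim\gamma\log n$ equal clusters of density $p$ cover all nodes, with $n_ir\sim x\log n$. Again $\kappa=2\sqrt{q/(1-q)}$. The threshold of the optimally tuned program is the solution $x$ of
$$x\min\big\{I_p\big(\kappa\sqrt{\gamma/x}\big),\ I_{1-q}(0)\big\}=1.$$

**Two equal clusters.** Let $n_1=n_2=n/2$, $p_1=p_2=1-q$ and $r=c\log n/n$. The optimally tuned program has its threshold at $c=2/(\sqrt{1-q}-\sqrt q)^2$. This is twice the optimal threshold of the censored block model [7].

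For $q=0.01$ and $c=4$ we are above this threshold, and $\kappa^2=4/99$. Raising one entry $\nu(b,+)$ of the mean profile from $0.005$ to $0.1$ costs $0.1\log20-0.095<1/4$. Proposition 2 then gives $\kappa_4^2>0.125>3\kappa^2$. Thus the third obstruction can be the decisive one.

## 4 Proof of Results

Put $t=1/\lambda$. Theorem 1 follows from three failure lemmas and one success lemma.

**Lemma 4.1.** *There is $r_0>0$, depending on $\epsilon$, $\alpha$ and $\omega$, such that the program fails w.h.p. if $r\le r_0$ and $t\le(1-\epsilon)\kappa\sqrt d$. For arbitrary $r$, the same holds with $\kappa$ replaced by $(\sum_{a,b}\alpha_a\alpha_b\omega_{ab})^{1/2}$.*

**Lemma 4.2.** *If $r\to0$ and $J((1-\epsilon)t)\le(1-\epsilon)\log n$, the program fails w.h.p.*

**Lemma 4.3.** *If $c<\infty$, $\kappa_c>\kappa$ and $t\le\kappa_c\sqrt d/(1+\epsilon)$, the program fails w.h.p.*

**Lemma 4.4.** *If $t\ge\kappa_c\sqrt d/(1-\epsilon)$ and $J((1+\epsilon)t)\ge(1+\epsilon)\log n$, the program succeeds w.h.p.*

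We pass to subsequences freely. The symbol $\circ$ denotes the entrywise product, and $\ge$ between matrices is entrywise.

Let $B_{uv}$ be $1$ on observed edges, $-1$ on observed non-edges, and $0$ elsewhere. Let $s_{uv}$ be $-1$ on $\mathcal R$ and $1$ elsewhere. Then $\xi=s\circ B$ is $1$ on wrong observations and $-1$ on right ones. Let $P$ be the orthogonal projection onto the span of the cluster indicators.

**Certificates.** Eliminating $S$ turns Program 1.1 into the minimization of $t\|L\|_\star-\langle B,L\rangle$ over $[0,1]^{n\times n}$. By the subgradient optimality condition and symmetrization, $L^0$ is optimal if and only if some symmetric $Z$ satisfies
$$ZP=0,\qquad\|Z\|\le t,\qquad Q(Z):=s\circ(Z+tP-B)\ge0.\tag{4.1}$$
The objective at a feasible $L$ then exceeds its value at $L^0$ by at least $\sum_{u,v} Q(Z)_{uv}|L_{uv}-L^0_{uv}|$. So the program succeeds if all entries of $Q(Z)$ are positive.

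Define the *margin* of a node $v$ towards cluster $i$ by $\rho_{vi}=-\sum_{u\in\mathcal C_i}\xi_{vu}-t\mathbf 1\{v\in\mathcal C_i\}$. Every matrix $Z$ satisfies
$$\sum_{u\in\mathcal C_i}Q(Z)_{vu}=\rho_{vi}+\sum_{u\in\mathcal C_i}s_{vu}Z_{vu}.\tag{4.2}$$
Consequently, a negative margin implies failure.

**The matrix $Y$.** For $u,v$ of types $a,b$, let $s_{uv}Y_{uv}$ be $1$ on a wrong observation and $-\omega_{ab}$ on a right one. Put $Y_{uv}=0$ on unobserved pairs and inside small clusters. Outside the small clusters, $s\circ Y\ge\xi$, and the off-diagonal entries have mean zero and variance $r\omega_{ab}$.

**Counting rare nodes.** The *counts* of a node are its numbers of right and wrong observations towards each cluster and towards the outliers. Suppose $d=O(\log^2n)$. Let $\mathcal E_1,\mathcal E_2,\dots$ be properties such that a node's counts are within $O(1)$ of satisfying $\mathcal E_j$ with probability at most $n^{-\eta_j+o(1)}$.

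Fix a graph with $x$ vertices and $f$ edges. The expected number of its copies among the observed pairs, in which specified distinct vertices satisfy $\mathcal E_1,\mathcal E_2,\dots$, is at most
$$n^{x-f-\sum_j\eta_j+o(1)}.\tag{4.3}$$
Indeed, ignoring the pairs inside the copy changes the counts by $O(1)$, and makes them independent of each other and of the copy.

### 4.1 Proof of Lemma 4.1

Define
$$\Phi=\max\{\langle B,\Delta\rangle:\ s\circ\Delta\ge0,\ \|\Delta\|_\star\le1\}.$$
If $\Phi>t$, a short step from $L^0$ along the maximizer is feasible and lowers the objective. A convex, $O(1)$-Lipschitz function of independent variables in $[-1,1]$ has variance $O(1)$ [16, Chapter 3]. This applies to $\Phi$, so it suffices to bound $\mathbb E\Phi$ from below.

**The spectral edge.** Let $X=Y/\sqrt d$. Consider closed walks of length $j$ with $x$ nodes and $f$ distinct edges, each used at least twice. They contribute $O(n^{x-1-f}d^{f-j/2})$ to $n^{-1}\mathbb E\operatorname{tr}X^j$. Thus only tours of plane trees survive in the limit. Labelings that use a pair inside a small cluster form a vanishing fraction.

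Let $T_a(j)$ be the total weight of typed plane trees with $j$ edges and root type $a$. Here each non-root vertex of type $b$ has weight $\alpha_b$, and each edge between types $b,b'$ has weight $\omega_{bb'}$. The expected spectral distribution of $X$ converges in moments to a symmetric, compactly supported law $\varrho$ with even moments $\sum_a\alpha_aT_a(j)$.

For $\zeta>\max\operatorname{supp}\varrho$, each series $y_a=\sum_jT_a(j)\zeta^{-2j-1}$ converges. Splitting off the first subtree of the root gives
$$\zeta y_a=1+y_a\sum_b\alpha_b\omega_{ab}y_b.$$
Hence $\kappa\le\max\operatorname{supp}\varrho$. We may therefore fix an odd $m$ with
$$\int x^{m+1}d\varrho\ge(1-\epsilon/4)\,\kappa\int|x|^md\varrho.\tag{4.4}$$

**Expansion in paths.** For a type sequence $\mathbf a=(a_0,\dots,a_j)$, let $\Gamma_{\mathbf a}(u,v)$ be the sum, over self-avoiding paths from $u$ to $v$ with these types, of the product of the entries of $X$. For odd $j\le m$, put
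$$w_{\mathbf a}=\prod_{l=0}^j\alpha_{a_l}\prod_{l=1}^j\omega_{a_{l-1}a_l},\qquad g_{\mathbf a}=\sum_{i_0+\dots+i_j=(m-j)/2}\ \prod_{l=0}^jT_{a_l}(i_l)\ge0.$$
When a tour of a tree is cut into two walks, both follow the same path, and each has its own trees attached. This gives the limits
$$\tfrac1n\mathbb E\|X^m\|_F^2\to\sum_{\mathbf a}g_{\mathbf a}^2w_{\mathbf a},\qquad \tfrac1n\mathbb E\langle X^m,\Gamma_{\mathbf a}\rangle\to g_{\mathbf a}w_{\mathbf a},\qquad \tfrac1n\mathbb E\langle\Gamma_{\mathbf a},\Gamma_{\mathbf b}\rangle\to\mathbf 1_{\mathbf a=\mathbf b}w_{\mathbf a}.$$
Therefore $\mathbb E\|X^m-\sum g_{\mathbf a}\Gamma_{\mathbf a}\|_F^2=o(n)$. Separating the paths of length one, we obtain
$$\sqrt d\,X^m=g\circ Y+G+E,\qquad\mathbb E\|E\|_F^2=o(nd).$$
Here $g$ has the value $g_{(a,b)}$ on the block of types $a,b$, and $G$ collects the paths of length at least three. The second limit also gives $\sum_{a,b}\alpha_a\alpha_b\omega_{ab}g_{(a,b)}=\int x^{m+1}d\varrho$.

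Distinct paths from $u$ to $v$ are uncorrelated, so $\mathbb EG_{uv}^2=O(r)$. For the fourth moment, take four paths of length $j$ that cover each of their $f$ edges at least twice. They have $x\le2(j-1)$ interior nodes and contribute $O(d^{x-2(j-1)}r^{f-x})$. Either $f\ge x+2$, or their union is a tree, in which case they coincide and $x=j-1$. Thus $\mathbb EG_{uv}^4=O(r^2+r/d)$.

Let $\bar G$ be $G$ with its entries clipped to $[-\eta,\eta]$. Then
$$\mathbb E\|G-\bar G\|_F^2\le Cnd\,(r+1/d)/\eta^2.$$

**The improving direction.** Put
$$\Delta_{uv}=g_{(a,b)}Y_{uv}+\bar G_{uv}+s_{ab}\big(g_{(a,b)}\omega_{ab}+\eta\big),$$
except that $\Delta=0$ on the diagonal and inside small clusters. Then $s\circ\Delta\ge0$.

The quantity $s_{uv}Y_{uv}+\omega_{ab}$ vanishes on right observations and equals $1+\omega_{ab}$ on wrong ones. Since $e_{ab}(1+\omega_{ab})=\omega_{ab}$,
$$\mathbb E\langle B,\Delta\rangle\ge nd\Big(\int x^{m+1}d\varrho-2\eta-o(1)\Big).$$

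The deterministic part of $\Delta$ has nuclear norm $O(n)$. The entries of $\bar G$ inside small clusters have expected squared sum $o(nd)$. Using $\|\cdot\|_\star\le\sqrt n\|\cdot\|_F$ for the errors gives
$$\mathbb E\|\Delta\|_\star\le n\sqrt d\Big(\int|x|^md\varrho+\frac{C\sqrt r}\eta+o(1)\Big),\qquad\mathbb E\|\Delta\|_\star^2=O(n^2d).$$
Since $\langle B,\Delta\rangle\le\Phi\|\Delta\|_\star$, Cauchy–Schwarz yields
$$\mathbb E\langle B,\Delta\rangle\le\mathbb E\Phi\cdot\mathbb E\|\Delta\|_\star+O(n\sqrt d).$$
Choose $\eta$ small and then $r_0$ small. By (4.4), $\mathbb E\Phi\ge(1-\epsilon/2)\kappa\sqrt d$ for large $n$.

For arbitrary $r$, take $m=1$. Then $G=0$, so there is no clipping error, and
$$\frac{\int x^2d\varrho}{\int|x|\,d\varrho}\ge\Big(\int x^2d\varrho\Big)^{1/2}=\Big(\sum_{a,b}\alpha_a\alpha_b\omega_{ab}\Big)^{1/2}.\qquad∎$$

### 4.2 Proof of Lemma 4.2

By Lemma 4.1 we may assume $t\ge\kappa\sqrt d/2$. Let cluster $i$ attain the minimum in $J((1-\epsilon)t)$. If $t\ge(1+\epsilon)n_ir(2p_i-1)$, then Chebyshev's inequality shows that a fixed $v\in\mathcal C_i$ has $\rho_{vi}<0$ w.h.p.

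Otherwise both rates in the definition of $J$ are bounded away from zero for this $i$. Hence $n_ir=O(\log n)$. Since also $\sqrt d=O(n_ir)$, we get $n_ir\to\infty$, $d=O(\log^2n)$ and $n_i=n^{1-o(1)}$.

Take $x_1,x_2$ attaining the smaller of the two rates. Consider a node inside $\mathcal C_i$ if this is the rate $I_{p_i}$, and a node outside $\mathcal C_i$ otherwise. Require it to have $\lfloor x_1n_ir\rfloor$ right and $\lfloor x_2n_ir\rfloor$ wrong observations towards $\mathcal C_i$, with one more wrong observation in the outside case. Its margin is then negative. By Stirling's formula this event has probability at least $n^{-1+\epsilon-o(1)}$.

In the outside case there are $\Omega(n)$ such events, they are independent, and one occurs w.h.p.

In the inside case, take $U\subset\mathcal C_i$ of size $\lceil n^{1-\epsilon/2}\rceil$. For nodes of $U$, count only the observations towards $\mathcal C_i\setminus U$. The events are now independent and obey the same probability bound, so one occurs w.h.p. The first node at which it occurs has no observed pair within $U$ w.h.p., because $r|U|\to0$. ∎

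### 4.3 Proofs of Proposition 2 and Lemma 4.3

*Proof of Proposition 2.* In the row of the empty word, (T1) forces the signed entry at $(b,+)$ to be at least $\sqrt{\nu(b,+)}$. For $b\ge1$, (T2) then forces the signed entry at $(b,-)$ to be at most $-\nu(b,+)/\sqrt{\nu(b,-)}$. This is compatible with (T1) only if $\nu(b,+)\le\nu(b,-)$. The norm of this row gives the lower bound.

For the upper bound, use these extreme values between every word and its one-letter extensions, with the mean profile in place of $\nu$ at nonempty words. Set all other entries to zero. This matrix is feasible. For an extension $w'$ of $w$ of type $b$,
$$2|H_{ww'}x_wx_{w'}|\le H_{ww'}^2y_b^*x_w^2+x_{w'}^2/y_b^*.$$
Sum these inequalities. The coefficient of $x_\emptyset^2$ is $\sum_b\chi_b(\nu)y_b^*$. Every other coefficient is at most $\kappa$, since $\chi_b(\mu_{a'})\le\alpha_b\omega_{a'b}$ for all types $a'$.

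Finally, $\sum_b\chi_b(\mu_a)y^*_b\le\kappa-1/y_a^*$, and $\mathcal P_a$ shrinks to $\{\mu_a\}$ as $c\to\infty$. ∎

*Proof of Lemma 4.3.* If there is a small cluster, then $J=o(\log n)$ and Lemma 4.2 applies. So assume there is none.

The *empirical profile* $\hat\nu$ of a node is its vector of counts divided by $d$. For a node of type $a$, Stirling's formula gives
$$\mathbb P(\hat\nu=\nu)=n^{-c\,h_a(\nu)+o(1)},\tag{4.5}$$
uniformly over attainable $\nu$ in a bounded set. Call the node *$\delta$-typical* if $|\hat\nu-\mu_a|\le\delta\mu_a$ at every letter. It is atypical with probability at most $n^{-\eta}$ for some $\eta=\eta(\delta)>0$. The same bound holds if the counts of letters with $\mu_a(\ell)>0$ are altered by $O(1)$; the other letters never occur.

**Finding a rare node.** Fix $\nu\in\mathcal P_a$, $R$ and $\delta$, and put $\nu'=(1-\delta)\nu+\delta\mu_a$. By convexity $c\,h_a(\nu')<1$. The number of nodes of type $a$ with counts $\lfloor\nu'd\rfloor$ has mean $n^{1-ch_a(\nu')+o(1)}\to\infty$.

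Two nodes share only one pair, which is observed with probability $r=n^{-1+o(1)}$. Conditioning on that pair shows that their joint probability is at most $1+o(1)$ times the product of the individual probabilities. So the number of these nodes is concentrated about its mean. By (4.3), only a vanishing fraction of them have a cycle or another atypical node in their ball of radius $R$.

Let $\delta\to0$ slowly. Then w.h.p. there is a node $v$ of type $a$ such that:

- its profile is $\nu+o(1)$;
- its ball of radius $R$ induces a tree;
- every other node of that ball has its mean profile, up to $o(1)$.

If $\kappa_c=\infty$, Proposition 2 lets us choose $\nu(b,+)>\nu(b,-)$ for some $b\ge1$. Then $v$ has a negative margin. Otherwise choose $a,\nu,R$ with $\vartheta_R(a,\nu)>\kappa_c/(1+\epsilon)$.

**Compressing the certificate.** Suppose that, for infinitely many $n$, an instance containing such a node has a matrix $Z$ satisfying (4.1). Note that (4.1) implies $s\circ Z\ge\xi$.

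Each node of the ball has a word, read along its path from $v$. For a word $w$ of positive mass, let $\mathbf 1_w$ be the indicator of its class. The class has size $N_w=(M(w)+o(1))d^{|w|}$. Define
$$H_{ww'}=\frac{\mathbf 1_w^TZ\mathbf 1_{w'}}{\sqrt{d\,N_wN_{w'}}}.$$
Then $\|H\|\le t/\sqrt d$, so we may assume that $H$ converges. We check that its limit is feasible.

The sum of $\xi$ between the classes of $w$ and $w'=w(b,\sigma)$ is $\sigma N_{w'}$. Between classes that are not parent and child it is zero. This gives (T1).

Now let $b\ge1$, and let $u$ have word $w$ with $|w|<R$. The entries $s_{uu'}Z_{uu'}$, for $u'\in\mathcal C_b$, sum to zero. They are at least $-1$, and can be negative only at observed pairs. All but $o(d)$ of the observed pairs at $u$ lead to classes of positive mass and length $|w|+1$. Summing over $u$ gives the inequality in (T2).

The same entries have absolute sum $O(d)$. Hence $H_{ww'}=O(d^{(1+|w|-|w'|)/2})$ for $w'$ of type $b$, which gives the rest of (T2).

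The limit is feasible and has norm at most $\kappa_c/(1+\epsilon)<\vartheta_R(a,\nu)$, a contradiction. ∎

### 4.4 Constructing the Dual Certificate

From now on we assume the hypotheses of Lemma 4.4. Since $I_p\le1$, and $I_p(x)=0$ for $x\ge2p-1$, they imply
$$n_ir\ge\log n,\qquad n_ir(2p_i-1)>(1+\epsilon)t\ge\kappa\sqrt d,\qquad K\le\frac d{n_{\min}r}=O(n_{\min}r).\tag{4.6}$$

#### 4.4.1 The norm of the candidate

**Lemma 4.5.** *For every $\zeta>\kappa$ there is $y>0$ with $1/y_a+\sum_b\alpha_b\omega_{ab}y_b=\zeta$ for all $a$, such that w.h.p.*
$$\pm\frac Y{\sqrt d}\preceq\operatorname{diag}\Big(\frac1{y_u}+\frac1d\sum_vY_{uv}^2y_v\Big)+o(1)I.$$
*Here $y_u$ is the value of $y$ at the type of $u$.*

*Proof.* Write $(\Sigma y)_a=\sum_b\alpha_b\omega_{ab}y_b$. The iterates of $y\mapsto1/(\zeta-\Sigma y)$, started at $0$, increase and stay below $y^*$. Their limit is the required $y$. In the same way, a number $\zeta'\in(\kappa,\zeta)$ gives a solution $y'\ge y$. Subtracting the two equations gives, coordinatewise,
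$$\frac{y'-y}{yy'}=\zeta-\zeta'+\Sigma(y'-y).$$
So $\varphi=(y'-y)/\sqrt{yy'}$ is positive and satisfies $y\,\Sigma(y\varphi)<\varphi$. Rescale it so that $\varphi\ge1$.

Let $X_{uv}=Y_{uv}\sqrt{y_uy_v/d}$. For large $n$,
$$|X_{uv}|\le C/\sqrt d,\qquad\mathbb EX_{uv}^2\le C/n,\qquad\sum_v\mathbb EX_{uv}^2\,\varphi_v\le\varphi_u.\tag{4.7}$$
Let $\mathsf N$ be the nonbacktracking matrix, indexed by ordered pairs, with $\mathsf N_{(u,v),(v',w)}=X_{vw}\mathbf 1\{v=v',\,w\ne u\}$. We claim that its spectral radius is at most $1+o(1)$ w.h.p.

Let $m=\lceil A\log n\rceil$ with $A$ fixed. Then $\mathbb E\|\mathsf N^m\|_F^2$ is at most $n$ times the sum of $|\mathbb E\prod X|$ over pairs of nonbacktracking walks of length $m$ with common endpoints. Only pairs that use each edge at least twice contribute. Let the union of such a pair have $f$ edges and cycle rank $g$, and put $x=2m-2f$.

*The weight of one shape.* Every vertex other than the endpoints has degree at least two, so a spanning tree has at most $2g+2$ leaves. By induction and (4.7), the product of the variances on a tree with $j$ leaves, summed over its labelings with root $u$, is at most $C^{j}\varphi_u$. All labelings of one shape therefore contribute at most
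$$C^{g+1}n^{1-g}(C/\sqrt d)^x.$$

*The number of shapes.* Suppress the vertices of degree two other than the endpoints. This leaves a multigraph with at most $2g+2$ vertices and $3g+1$ edges. The walks traverse each suppressed path in full. They thus become walks of total length at most $6g+2+x$, with at most $6g+2$ choices per step. Including the choices of the multigraph and of the path lengths, there are at most $(Cm)^{C(g+1)}(6g+2)^x$ shapes.

It follows that
$$\mathbb E\|\mathsf N^m\|_F^2\le n^2\sum_{g,x\le2m}(Cm)^{C(g+1)}n^{-g}\Big(\frac{C(6g+2)}{\sqrt d}\Big)^x.$$
The last factor is at most $1$ unless $g=\Omega(\sqrt d)$. In that case it is at most $(6g+2)^{2m}\le n^{g/2}$. So the expectation is at most $n^{2+o(1)}$. As $A$ is arbitrary, Markov's inequality proves the claim.

We now use the Ihara–Bass formula [11, Lemma 4.1]. If $z^2\ne X_{uv}^2$ for all $u,v$, then $z$ is an eigenvalue of $\mathsf N$ exactly when the matrix
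$$\operatorname{diag}\Big(1+\sum_v\frac{X_{uv}^2}{z^2-X_{uv}^2}\Big)-\Big(\frac{zX_{uv}}{z^2-X_{uv}^2}\Big)_{u,v}$$
is singular. This matrix tends to $I$ as $z\to\pm\infty$. It is therefore positive definite for all real $z$ with $|z|\ge1+o(1)$.

W.h.p. all degrees are $O(d)$, so $\sum_vX_{uv}^2=O(1)$ and $\sum_v|X_{uv}|^3=o(1)$ uniformly in $u$. Taking $z=\pm(1+o(1))$ gives $\pm X\preceq\operatorname{diag}(1+\sum_vX_{uv}^2)+o(1)I$. Conjugate by $\operatorname{diag}(y_u^{-1/2})$. ∎

If $c=\infty$, Bernstein's inequality controls all the diagonal entries in Lemma 4.5, and w.h.p.
$$\|Y\|\le(\kappa+o(1))\sqrt d.\tag{4.8}$$
If $c<\infty$, the principal submatrix of $Y$ on the $\delta$-typical nodes satisfies, w.h.p.,
$$\|Y_{\rm typ}\|\le((1+\delta)\kappa+o(1))\sqrt d.\tag{4.9}$$

#### 4.4.2 Correcting the candidate

Let $e_{uv}$ be $1-p_i$ on $\mathcal C_i\times\mathcal C_i$ and $q$ elsewhere. Put $B^0_{uv}=B_{uv}+s_{uv}r(1-2e_{uv})$, so that $B^0=B-\mathbb EB$ off the diagonal. Let $B^{\rm sm}$ be the restriction of $B^0$ to the diagonal blocks of the small clusters.

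We use the following bound from [15, Corollary 3.12 and Remark 3.13]. Let a symmetric $N\times N$ matrix have independent centered entries bounded by $2$, with variances summing to at most $V$ in each row. Then its norm exceeds $C\sqrt V+x$ with probability at most $N\exp(-x^2/C)$. Hence, w.h.p., $\|B^0\|=O(\sqrt d)$, and $\|B^{\rm sm}\|=o(\sqrt d)$ when $c=\infty$.

For fixed $\beta\in(0,1]$, define
$$Z_\beta=(1-\beta)(Y+B^{\rm sm})+\beta B^0.$$

**Lemma 4.6.** *Suppose that $\beta=1$ or $t=O(\sqrt d)$. There is a constant $c_1>0$ such that w.h.p. some symmetric $Z$ satisfies*
$$ZP=0,\qquad Q(Z)\ge c_1r,\qquad\|Z\|\le\|Z_\beta\|+O(\sqrt{\log n}).$$

*Proof.* Write $Q=Q(Z_\beta)$. Wherever $Z_\beta=B^0$, we have $Q_{uv}=r(1-2e_{uv})-tP_{uv}$, which is $\Omega(r)$ by (4.6). Elsewhere $Q_{uv}\ge\beta r(1-2e_{uv})-O(t/n)$, and $t/n=o(r)$. Thus, for a constant $c_2>0$,
$$c_2r\le Q_{uv}\le|B_{uv}|+r.$$

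**Margins.** Chernoff's bound shows that a sum of $N$ independent variables, each equal to $1$ with probability $rp$, to $-1$ with probability $r(1-p)$, and to $0$ otherwise, is at most $xNr$ with probability at most $\exp(-NrI_p(x))$.

By (4.6), the rates $I_{p_i}(t/(n_ir))$ and $I_{1-q}(0)$ are bounded away from zero. By uniform continuity, adding a small constant $c_3$ to their arguments leaves each of them at least $(1+\epsilon/2)\log n/(n_ir)$ and still bounded away from zero. We take a union bound over $v$ and $i$, in which the factor $K=\exp(o(n_{\min}r))$ is absorbed. It gives $\rho_{vi}\ge c_3n_ir$ for all $v,i$, w.h.p. Also, w.h.p. every node has at most $10n_ir$ observations towards each $\mathcal C_i$.

**Exceptional pairs.** Fix a small $\delta>0$. Call $(v,i)$ *exceptional* if one of the two counts of $v$ towards $\mathcal C_i$ differs from its mean by more than $\delta n_ir$. This has probability at most $\exp(-\eta n_ir)\le n^{-\eta}$ for some $\eta=\eta(\delta)>0$, even if the counts are altered by $O(1)$. For every other pair, (4.2) gives
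$$\Big|\sum_{u\in\mathcal C_i}Q_{vu}-\rho_{vi}\Big|\le3\delta n_ir.$$

Let $F_{vu}=|B_{vu}|+r$ if $u\in\mathcal C_i$ and $(v,i)$ is exceptional, and let $F_{vu}=0$ otherwise. We claim that w.h.p. $F$ has row sums $O(\log n)$ and column sums $O(1)$. If $n_{\min}r\gg\log n$, then $F=0$ w.h.p. So assume $n_{\min}r=O(\log n)$. By (4.6), $d=O(\log^2n)$ and $K=O(\log n)$.

For a fixed $v$, independence across clusters gives
$$\mathbb E\exp\Big(\frac\eta2\sum_{i:\ (v,i)\text{ exceptional}}n_ir\Big)\le(1+n^{-\eta/2})^K\le2.$$
Markov's inequality and a union bound give the row sums. By (4.3) applied to stars, every node has $O(1)$ neighbors that belong to an exceptional pair. W.h.p. there are at most $n^{1-\eta/2}=o(1/r)$ such nodes in total. This gives the column sums.

**Rescaling.** If $u\in\mathcal C_i$ and $(v,i)$ is exceptional, put $\gamma_{vu}=\rho_{vi}/\sum_{u'\in\mathcal C_i}Q_{vu'}$. Otherwise put $\gamma_{vu}=1$. These numbers lie in an interval $[1/C_1,C_1]$ that does not depend on $\delta$. Define
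$$Q'_{vu}=\gamma_{vu}\gamma_{uv}Q_{vu},\qquad Z'=B+s\circ Q'-tP.$$
Entrywise, $|Z'-Z_\beta|\le C(F+F^T)$. The Schur test gives $\|Z'-Z_\beta\|=O(\sqrt{\log n})$.

By the column bound, the factors $\gamma_{uv}$ change the sums in row $v$ by only $O(1)$. So $\sum_{u\in\mathcal C_i}Q'_{vu}$ is within $4\delta n_ir$ of $\rho_{vi}$ for every pair $(v,i)$. By (4.2), the entries of $Z'P$ are at most $4\delta r$ in absolute value.

Take $Z=(I-P)Z'(I-P)$. Then $\|Z\|\le\|Z'\|$ and $Q(Z)\ge(c_2/C_1^2-12\delta)r$. A small enough $\delta$ completes the proof. ∎

### 4.5 The Certificate at the Connectivity Scale

When $c<\infty$, the error $O(\sqrt{\log n})$ in Lemma 4.6 has the same order as the main term. We therefore replace $Y$ near each atypical node by a solution of the tree program. By (4.6), there are no small clusters in this case.

**Lemma 4.7.** *Suppose $c<\infty$ and $t=O(\sqrt d)$. For every $\tau>0$, w.h.p. some symmetric $W$ satisfies*
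$$WP=0,\qquad Q(W)\ge-\tau r,\qquad\|W\|\le(\kappa_c+\tau)\sqrt d.$$

*Proof.* Fix a large $R$ and a small $\delta$, and put $\theta=R^{-2}+\sqrt\delta$. The constants multiplying $\delta$, $R^{-2}$ and $\theta$ below do not depend on $R$ or $\delta$.

**Step 1: Disjoint trees.** Let $\mathcal F$ be the observation graph induced on the nodes within distance $R$ of a node that is not $\delta$-typical. The following statements hold w.h.p.

(a) All degrees are $O(d)$, and $\mathcal F$ has $o(n)$ nodes.

(b) $\mathcal F$ is a forest, and each component has $O(1)$ atypical nodes.

(c) Every node of type $a$ satisfies $(1-\delta)\nu\le\hat\nu\le\nu+\delta$ for some $\nu$ in a fixed finite subset of $\mathcal P_a$.

Statement (a) follows from Chernoff's and Markov's inequalities.

For (b), a component with more than $1/\eta$ atypical nodes contains a tree of bounded size with more than $1/\eta$ of them, which (4.3) excludes. The components therefore have bounded diameter. A cycle would then give a connected subgraph of bounded size containing a cycle and an atypical node, which (4.3) also excludes.

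For (c), the inequalities define a neighborhood of $\nu$ in the nonnegative orthant. Finitely many of these cover a neighborhood of $\mathcal P_a$. Outside that neighborhood $c\,h_a$ is bounded below by a constant greater than $1$, so (4.5) and (a) give the claim.

At each atypical node $v$, ignore the $O(1)$ edges that lead in $\mathcal F$ to another atypical node. Put $d'=(1-2\delta)d$. In the remaining branches, choose a tree $\mathcal T_v$ of depth $R$ rooted at $v$ as follows. The root has $\lfloor\nu(\ell)d'\rfloor$ children with letter $\ell$, where $\nu$ is given by (c). Every other node of type $b$ and depth less than $R$ has $\lfloor\mu_b(\ell)d'\rfloor$ such children. These trees are disjoint, and all their non-root nodes are typical.

Call a tree node *inner* if its depth is less than $R$. Call an observed pair *loose* if it contains an inner node and is not a tree edge. The loose pairs form a subforest of $\mathcal F$. An inner node meets $O(\delta d)$ of them. By (b), any other node meets $O(1)$ of them.

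**Step 2: Lifting the tree solution.** Fix $v$, and let $H$ attain $\vartheta_R(a,\nu)\le\kappa_c$ for its type and chosen profile. Let $N_w$ be the number of nodes of $\mathcal T_v$ with word $w$.

Suppose $u,u'$ have words $w,w'$ with longest common prefix $z$. Define
$$\hat H_{uu'}=\sqrt{d'}\,H_{ww'}\frac{N_z}{\sqrt{N_wN_{w'}}}\ \mathbf 1\{u,u'\text{ have the same ancestor at depth }|z|\}.$$

We claim that $\|\hat H\|=\sqrt{d'}\,\|H\|$. For each nonempty word $x$, choose an orthonormal basis of the functions on its class that sum to zero over every set of siblings. For the empty word, take the indicator of the root. For each such function $f$, and each word $w$ with prefix $x$, define on the class of $w$
$$f_w(u)=\sqrt{N_x/N_w}\;f(\text{ancestor of }u\text{ at depth }|x|).$$
Together these vectors form an orthonormal basis of $\mathbb R^{\mathcal T_v}$.

If $w'$ also has prefix $x$, the block $(w',w)$ of $\hat H$ maps $f_w$ to $\sqrt{d'}H_{w'w}f_{w'}$. Otherwise it sums $f$ over complete sets of siblings and gives zero. In this basis, $\hat H$ is a direct sum of principal submatrices of $\sqrt{d'}H$, one of which is the whole matrix. This proves the claim.

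By (T1), $s_{uu'}\hat H_{uu'}\ge\xi_{uu'}-o(1)$ on tree edges, and $s_{uu'}\hat H_{uu'}\ge0$ on all other pairs.

The sum of row $u$ over the class of $w'$ is $\sqrt{d'}H_{ww'}\sqrt{N_{w'}/N_w}$. This is $O(\sqrt d)$ when $|w'|\le|w|$. By (T2), the signed sum of row $u$ over the nodes of $\mathcal C_b$ at the next depth is at most $o(d)$, and deeper nodes of $\mathcal C_b$ contribute nothing.

From now on $\hat H$ denotes the direct sum of these matrices over all the trees, extended by zero.

**Step 3: Gluing.** Let $\phi,\psi$ be diagonal matrices with entries $\cos\frac{\pi j}{2R}$ and $\sin\frac{\pi j}{2R}$ at tree nodes of depth $j$. Off the trees, let their entries be $0$ and $1$ respectively. Put
$$W_1=\phi\hat H\phi+\psi Y\psi.$$
We have $\phi^2+\psi^2=I$, and $\psi$ vanishes at atypical nodes. Step 2 and (4.9) give
$$\|W_1\|\le\max\{\|\hat H\|,\|Y_{\rm typ}\|\}\le((1+\delta)\kappa_c+o(1))\sqrt d.$$

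The inequality $s\circ W_1\ge\xi$ can be violated only on tree edges and loose pairs. On a tree edge the two weights add up to $\cos\frac\pi{2R}$, so the deficit is $O(R^{-2})$. On a loose pair the deficit is at most $1$.

Let $W_2$ be obtained from $W_1$ by removing these deficits, so that $s\circ W_2\ge\xi$. A forest of maximum degree $x$ has adjacency norm at most $2\sqrt x$. Hence $W_2-W_1$ has norm $O(\theta\sqrt d)$. Its absolute row sums are $O(\theta d)$.

**Step 4: Projection.** We first show that every row sum of $\psi Y\psi$ over a cluster is $O(\delta d)$. The rows of the roots vanish. At any other inner node, the tree children share one value of $\psi$, their entries of $Y$ sum to $O(1)$ over each cluster, and there are $O(\delta d)$ other neighbors. A node that is not inner is typical, and all but $O(1)$ of its neighbors have $\psi=1$.

Together with Steps 2 and 3, this gives
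$$\sum_{u'\in\mathcal C_b}s_{uu'}(W_2)_{uu'}\le C\theta d\qquad\text{for all }u\text{ and all }b\ge1.$$
This sum is at least $-C\theta d$ unless $u$ is one of the $o(n)$ inner nodes. At those nodes it is at least $-O(d)$, because $s\circ W_2\ge\xi$.

All clusters have size $\Omega(n)$. Therefore, entrywise,
$$s\circ(W_2P)\le C\theta r,\qquad s\circ(PW_2)\le C\theta r,\qquad|PW_2P|\le C\theta r.$$
Put $W=(I-P)W_2(I-P)$. The entries of $tP$ are $o(r)$, so $Q(W)\ge-C\theta r$. Also $\|W\|\le(\kappa_c+C\theta)\sqrt d$. Choose $R$ and $\delta$ so that $C\theta\le\tau$. ∎

### 4.6 The Final Step

*Proof of Lemma 4.4.* In each of three cases we find a matrix satisfying (4.1) with all entries of $Q(Z)$ positive.

- **$t/\sqrt d\to\infty$.** Lemma 4.6 with $\beta=1$ gives a certificate of norm $O(\sqrt d)$, which is less than $t$.

- **$t=O(\sqrt d)$ and $c=\infty$.** Lemma 4.6 and (4.8) give a certificate of norm at most $(\kappa+C\beta+o(1))\sqrt d$. This is less than $t$ for small $\beta$.

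- **$t=O(\sqrt d)$ and $c<\infty$.** Lemma 4.6 with $\beta=1$ gives $Z^0$ with $Z^0P=0$, $Q(Z^0)\ge c_1r$ and $\|Z^0\|\le C_0\sqrt d$. Take $W$ from Lemma 4.7, and put $Z=(1-\gamma)W+\gamma Z^0$ with $\gamma\in(0,1)$. Then $ZP=0$ and
$$Q(Z)\ge(\gamma c_1-\tau)r,\qquad\|Z\|\le(\kappa_c+\tau+\gamma C_0)\sqrt d.$$
Choose $\gamma$ and then $\tau<\gamma c_1$ so that $\tau+\gamma C_0<\epsilon\kappa_c$. Then $Q(Z)>0$ and $\|Z\|<t$.

In each case $L^0$ is w.h.p. the unique optimum. This proves Lemma 4.4 and completes the proof of Theorem 1. ∎
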